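# The Number of Sentinels Needed for Convex and Non-convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sentinel set of a polygon is a finite subset such that, whenever two displaced copies overlap, a sentinel of one copy is interior to the other. We determine the least size of such a set, up to an absolute constant factor, for every convex polygon without acute angles. These are exactly the convex polygons that have finite sentinel sets. The answer is an explicit sum over the medial axis, and it has the same order as the least number of squares whose union is the polygon. For non-convex polygons we prove that the minimum is NP-hard to approximate within a factor $c\log n$, where $n$ is the number of vertices and $c>0$ is a constant. This holds even for rectilinear polygons without holes.

**Keywords:** Sentinels, packing problems, lower bounds, medial axis, covering by squares, hardness of approximation.

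## 1 Introduction

A model for cutting or packing pieces that may rotate freely must express the condition that no two pieces overlap. Birgin, Martínez, Mascarenhas and Ronconi [2] do this by marking finitely many points, called sentinels, on each piece. The points are chosen so that every overlap puts a sentinel of one piece inside another. Each sentinel contributes terms to a smooth penalty function, so one wants as few of them as possible.

It is proved in [2] that polygons without acute angles have finite sentinel sets. Minimal sets are given there for regular polygons with at least five sides and for rectangles. A rectangle of aspect ratio $\lambda\ge4$ needs exactly $6+\lfloor\lambda\rfloor$ points. Mascarenhas and Birgin [6] also describe finite sentinel sets for convex and non-convex polygons.

For a convex polygon of perimeter $L$, the general construction of [2] uses at least $L/\delta$ points, where $\delta$ is the least distance between non-consecutive sides. The general lower bound of [2] only counts the vertices and one interior point. Finding minimal sets for other polygons is left there as an open problem, and we know of no later work that closes this gap.

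We close it, up to a constant factor, for all convex polygons. The upper bound can be lowered until it depends only logarithmically on $\delta$, and our lower bound shows that the logarithm is necessary. When the narrow parts of the polygon have nearly parallel sides, the two bounds also agree in the leading constant, apart from a term proportional to the number of vertices. We then show that no efficiently computable formula of this accuracy exists for non-convex polygons, unless P = NP.

We use three ideas from [2]: the quarter-turn that bounds the number of sentinels of a rectangle, the union of the sentinel sets of the parts of an object, and the use of a semicircle to locate a corner. Covering a polygon with the help of its Voronoi diagram goes back to Levcopoulos [4] for rectangles. Levcopoulos and Gudmundsson [5] gave a constant-factor algorithm for covering by squares. Our Lemma 2 is a construction of that kind, with a count suited to our lower bound.

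Section 2 relates sentinels to squares. Section 3 treats convex polygons and Section 4 non-convex ones. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Using Squares to Build Sentinels

Polygons are closed and have no holes, and $P^\circ$ is the interior of $P$. A *displacement* is an orientation-preserving isometry of the plane. Following [2], finite sets $S\subset P$ and $S'\subset P'$ are *sentinel sets for the pair* $P,P'$ if every displacement $g$ with $P^\circ\cap gP'^\circ\ne\emptyset$ satisfies

$$S\cap gP'^\circ\neq\emptyset\quad\text{or}\quad gS'\cap P^\circ\ne\emptyset. \tag{1}$$

If this holds with $P'=P$ and $S'=S$, we call $S$ a *sentinel set of* $P$. Its least possible size is denoted by $\sigma(P)$. If two copies of $P$ carry different sets, their union is a sentinel set of $P$. Thus lower bounds on $\sigma(P)$ apply to that situation too.

The *grid* of a square consists of its four vertices, the midpoints of its sides and its center.

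**Lemma 1** *If the interiors of two squares meet, then a grid point of one square is interior to the other. The squares may have any sizes and orientations.*

Let $\mu(P)$ be the least number of squares whose union is $P$. The squares may overlap and may be rotated. If two finite unions of squares have a common interior point, then so do two of the squares, one from each union. Hence the grids of a cover form a sentinel set, and

$$\sigma(P)\le 9\mu(P). \tag{2}$$

We shall see that (2) is tight up to a constant for every convex polygon, and can be arbitrarily wasteful otherwise.

## 3 Sentinels for Convex Polygons

In this section $P$ is a convex polygon with $n$ vertices and all internal angles at least $\pi/2$. For $c\in P$, let $r(c)$ be the distance from $c$ to $\partial P$.

The *medial axis* is the closure of the set of interior points with at least two nearest boundary points. It is a tree with straight edges. Its leaves are the vertices of $P$, and its other nodes have degree at least three. So it has at most $2n-3$ edges, of which at most $n-3$ contain no leaf. It can be computed in linear time [1].

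Each edge $e$ is equidistant from two sides of $P$. Their lines bound a wedge that contains $P$. We denote the angle of this wedge by $\alpha_e\in[0,\pi)$, with $\alpha_e=0$ for a strip. The function $r$ is affine on $e$, with extreme values $r_e^-\le r_e^+$.

The perpendicular segments from a point $c\in e$ to the two sides are *spokes* of $c$, and their ends on $\partial P$ are *feet* of $c$. The spokes from $e$ to one side sweep a right trapezoid or a right triangle, called a *half-cell*. Its side on $\partial P$ is its *base*. The two half-cells of $e$ form its *cell*, and the cells cover $P$.

**Definition 1** *An edge $e$ is* narrow *if $\alpha_e<\pi/2$. For a narrow edge we put*

$$I_e=\int_e\frac{ds}{2r},\qquad 
\Lambda_e=\begin{cases}\dfrac{\log(r_e^+/r_e^-)}{-\log(1-\sin\alpha_e)}&\text{if }\alpha_e>0,\\[2mm] I_e&\text{if }\alpha_e=0.\end{cases}$$

*The sums of these numbers over all narrow edges are denoted by $I$ and $\Lambda$.*

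A narrow edge contains no leaf, so these numbers are finite. Our lower bound is obtained by turning $P$ through a right angle about points of its narrow edges.

**Theorem 1** *Every convex polygon $P$ with $n$ vertices and no acute angle satisfies*

$$\sigma(P)\ge\max\{n,\ \Lambda-n\}.$$

The same proof, applied to the edge that ends at an acute vertex, shows that a convex polygon with such a vertex has no finite sentinel set.

To match Theorem 1 we first cover the cells. The *diamond* of a spoke of $c$ is the square centered at $c$ that has the foot of the spoke as a vertex. It contains the spoke and is contained in $P$.

**Lemma 2** *Each half-cell of an edge $e$ can be covered by at most $3\Lambda_e+2$ squares contained in $P$ if $e$ is narrow, and by two such squares otherwise.*

For small angles it is cheaper to put sentinels on the edge itself. Call a narrow edge *axial* if $I_e\le54\Lambda_e$. We build a set $S(P)$ as follows.

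1. If $e$ is not axial, take the grids of the squares that Lemma 2 gives for its two half-cells.
2. If $e$ is axial, take the grids of the diamonds of its four end spokes. These include the endpoints of $e$. Add $\lfloor I_e\rfloor$ points that divide $e$ into parts on each of which $\int ds/(2r)<1$.

**Theorem 2** *If $P$ and $P'$ are convex polygons without acute angles, then $S(P)$ and $S(P')$ are sentinel sets for the pair $P,P'$. Moreover,*

$$|S(P)|\le 72n+\sum_{e\ \mathrm{narrow}}\min\{I_e,\,54\Lambda_e\}.$$

The set $S(P)$ depends on $P$ alone. In Theorem 2 of [2], by contrast, the smallest feature in a family fixes the spacing on every member. Combining our two theorems gives the main result of this section.

**Corollary 1** *For every convex polygon $P$ with $n$ vertices and no acute angle,*

$$\tfrac13(n+\Lambda)\le\sigma(P)\le72(n+\Lambda),\qquad \tfrac1{20}\mu(P)\le\sigma(P)\le9\mu(P),$$

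*and $|S(P)|\le180\,\sigma(P)$. If every narrow edge has $\alpha_e\le\alpha<\pi/2$, then*

$$(1-\sin\alpha)\,I-n\le\sigma(P)\le I+72n. \tag{3}$$

For a rectangle of aspect ratio $\lambda$ we have $\alpha=0$ and $I=\lambda-1$, so (3) recovers the leading term of $6+\lfloor\lambda\rfloor$. The next bound should be compared with the $L/\delta$ points used in [2].

**Corollary 2** *Let $P$ be as in Corollary 1, with perimeter $L$ and inradius $\rho$. Let $\delta$ be the least distance between non-consecutive sides. Then*

$$\sigma(P)\le72n+\frac L\rho\log_2\Big(1+\frac{4\rho}{\delta}\Big).$$

Table 1 shows two polygons obtained by cutting off corners symmetrically, with new sides of small length $\delta$. The first has no narrow edge. The second has three, each with $\alpha_e=\pi/3$ and $r_e^+/r_e^-=1/(3\delta)$. It shows that the logarithm in Corollary 2 cannot be removed, even for hexagons of bounded aspect ratio whose angles all equal $2\pi/3$.

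| Polygon | Theorem 2 of [2] | $\sigma(P)$ |
|---|---|---|
| Unit square, one corner cut | $\Omega(1/\delta)$ | $O(1)$ |
| Unit equilateral triangle, three corners cut | $\Omega(1/\delta)$ | between $1.49\log\frac1\delta-O(1)$ and $3\log\frac1\delta+O(1)$ |

Table 1: Numbers of sentinels as $\delta\to0$.

## 4 Sentinels for Non-convex Polygons

Let $\mathcal E=\{E_1,\dots,E_m\}$, $m\ge1$, be a family of nonempty subsets of $\{1,\dots,q\}$. Let $\tau(\mathcal E)$ be the least size of a set that meets every $E_j$. We encode $\mathcal E$ in a polygon with a key on its right and a lock on its left. The key of one copy almost fits the lock of another in $m$ positions, one for each $E_j$.

We start with a fixed polygon $P_0$, the union of a *body* and a *beam*:

$$\text{body}=\big([0,30]\times[-5,6]\big)\setminus\big([0,10)\times(0,1)\big),\qquad \text{beam}=[30,40]\times[0,1].$$

The part removed from the body is the *slot*. The translation $g_0$ by $(-30,0)$ inserts the beam into the slot, and takes the corner $z'=(40,1)$ to the corner $z=(10,1)$. Let $U$ be the open set of displacements $g$ such that $\|gp-g_0p\|<1/10$ for all $p\in[0,40]\times[-5,6]$.

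The next lemma says that a displacement outside $U$ cannot bring $P_0$ near $z$ without being detected by a fixed finite set.

**Lemma 3** *There are a rational $\eta\in(0,1/10)$ and a finite set $F\subset P_0^\circ$, at distance more than $\eta$ from $\partial P_0$, with the following property. If $g\notin U$ and $\operatorname{dist}(z,gP_0)\le2\eta$, then some point of $F$ lies in $gP_0$ at distance more than $\eta$ from its boundary.*

Put $\varepsilon=\eta/(3m+2)$ and $w=\varepsilon/(2q+1)$. Define a square *tooth* $T$ and disjoint rectangles $C_1,\dots,C_q\subset T$ by

$$T=[40-\varepsilon,40]\times[1,1+\varepsilon],$$
$$C_i=[40-\varepsilon+(2i-1)w,\ 40-\varepsilon+2iw]\times[1+\varepsilon/2,\ 1+\varepsilon].$$

For $j=1,\dots,m$, let $g_j$ be the translation by $(-30-3j\varepsilon,0)$. The *notches* $N_j=g_jT$ lie just above the slot, with gaps of length $2\varepsilon$ between them.

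To obtain $P_{\mathcal E}$, remove the notches from $P_0\cup T$ and take the closure. Then put back the *pins* $g_jC_i$ for all $j$ and all $i\in E_j$. Each pin hangs from the top of its notch. So $P_{\mathcal E}$ is a rectilinear polygon without holes, and it has $O(\sum_j|E_j|)$ vertices. Its coordinates are rational and can be computed in polynomial time.

**Theorem 3** *There is an absolute constant $C$ such that, for every family $\mathcal E$,*

$$\tau(\mathcal E)\le\sigma(P_{\mathcal E})\le\tau(\mathcal E)+C.$$

**Corollary 3** *There is a constant $c>0$ such that it is NP-hard to approximate $\sigma(P)$ within a factor $c\log n$, for rectilinear polygons $P$ with $n$ vertices and no holes. There are also such polygons with $\sigma(P)\le C+1$ for which both $n$ and $\mu(P)$ are arbitrarily large.*

## 5 Conclusions

For convex polygons, the vertices and the quarter-turns about the medial axis account for the whole cost of sentinels, up to a constant factor. One set of that size works against every other convex polygon without acute angles, each carrying its own set. For non-convex polygons the problem contains the general hitting set problem.

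We have not determined $\sigma(P)$ exactly for convex $P$, nor have we optimized the constants. The exact coefficient of $\log(1/\delta)$ for the truncated triangle remains open. So does the complexity of computing $\sigma(P)$ exactly in the convex case.

## 6 Appendix: Proofs of Sections 2–4

**Proof of Lemma 1.** Let the squares be $Q$ and $Q'$, with sides $b\le b'$. The grid divides $Q$ into four quarters. Choose a quarter $K$ whose interior meets $Q'^\circ$. Its diameter is less than $b'$. Hence, for each pair of opposite sides of $Q'$, the set $K$ lies strictly on the inner side of at least one of them. It follows that $K\cap Q'^\circ=K\cap W^\circ$, where $W$ is the right-angled wedge spanned by $Q'$ at one of its vertices $v$.

If a vertex of $K$ lies in $W^\circ$, we are done. Assume that none does. The closed cone $W-v$ contains one of the four directions parallel to the sides of $K$. Call this direction "up". The upward ray from a point of $K^\circ\cap W^\circ$ stays in $W^\circ$, so $W^\circ$ meets the top side of $K$.

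The ends of this side are not in $W^\circ$. So the side contains a chord $p_1p_2$ joining the two boundary rays of $W$. The unbounded part of $W$ lies above this chord, and therefore $v$ lies strictly below it. Since the angle at $v$ is right, $v$ belongs to the open lower semicircle with diameter $p_1p_2$. This semicircle lies in $K^\circ$, so $v\in Q^\circ$ •

**Proof of Theorem 1.** Let $S$ be a sentinel set of $P$. A rotation $g$ about a point of $P^\circ$ always produces an overlap. Hence (1) gives

$$S\cap(gP^\circ\cup g^{-1}P^\circ)\ne\emptyset. \tag{4}$$

Every vertex $v$ belongs to $S$, as in Lemma 3 of [2]. Indeed, let $\ell$ be a linear function whose maximum on $P$ is attained only at $v$. If $v\notin S$, choose $c\in P^\circ$ so close to $v$ that $2\ell(c)-\ell(v)>\max_S\ell$. The half-turn about $c$ then violates (4).

We claim that, for each narrow edge $e$, at least $\Lambda_e-2$ sentinels lie on spokes of relative interior points of $e$.

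Suppose first that $\alpha_e>0$, and put $k=\tan(\alpha_e/2)<1$. Choose coordinates in which the wedge is $\{|y|\le kx\}$ and $e=[t^-,t^+]\times\{0\}$. Then $t^+/t^-=r_e^+/r_e^-$.

Apply (4) to the quarter-turn about $(t,0)\in e$. We get a sentinel $(x,y)$ such that one of the points $(t\pm y,\mp(x-t))$ lies in the open wedge. Therefore

$$|x-t|<k(t+|y|)\le kt+k^2x,$$

which gives

$$\frac{1-k}{1+k^2}\,t<x<\frac{t}{1-k}. \tag{5}$$

The interval in (5) contains $t$, and the ratio of its endpoints is

$$R=\frac{1+k^2}{(1-k)^2}=\frac1{1-\sin\alpha_e}.$$

Consequently every interval $(\xi,R\xi)$ contained in $J=(t^-,\,t^+/(1+k^2))$ contains the abscissa of a sentinel. Since $1+k^2\le R$, we can choose at least $\Lambda_e-2$ disjoint intervals of this form.

A point $(x,y)$ of the wedge with $x\in J$ lies on a spoke of $(x+k|y|,0)$. This is a relative interior point of $e$, because $x\le x+k|y|\le(1+k^2)x$. The claim follows in this case.

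If $\alpha_e=0$, the wedge is a strip $\{|y|\le r\}$, and (4) gives $|x-t|<r$. The edge contains $\lfloor\Lambda_e\rfloor$ disjoint open intervals of length $2r$, which proves the claim.

No sentinel has been counted twice, because a point $p$ on a spoke of an interior point $c$ determines $c$. If $p$ has several nearest boundary points, then $p=c$. Otherwise $c$ is the center of the largest disc in $P$ tangent to $\partial P$ at the boundary point nearest to $p$. Such spokes also contain no vertex of $P$.

There are at most $n-3$ narrow edges. Hence $|S|\ge n$ and $|S|\ge n+\Lambda-2(n-3)\ge\Lambda-n$ •

**Proof of Lemma 2.** Put $k=\tan(\alpha_e/2)$. In suitable coordinates the half-cell is

$$\{(u,v):u^-\le u\le u^+,\ 0\le v\le r(u)\}.$$

Here $r(u)=ku$ and $u^-\ge0$ if $k>0$, while $r$ is constant if $k=0$. For each $u\in[u^-,u^+]$, the disc with center $(u,r(u))$ and radius $r(u)$ lies in $P$.

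Start at $u=u^+$. Put $b=\min\{r(u),u-u^-\}$ and take the square $[u-b,u]\times[0,b]$. Replace $u$ by $u-b$, and repeat until $u=u^-$. The lower vertices of each square lie on the base. Its upper vertices lie in the disc at $u$, because $b^2+(r-b)^2\le r^2$ for $0\le b\le r$. By convexity the square lies in $P$.

When $b=r(u)$, the square covers the part of the half-cell above $[u-b,u]$. This equality can fail only at the last step. There we add the diamond of the spoke at $u$. It contains every remaining point $(u',v)$, since such a point has $|u'-u|\le b<v\le r(u)$.

If $k\ge1$, there is only one step. If $k=0$, there are $\lceil2\Lambda_e\rceil$ steps. If $0<k<1$, every step but the last multiplies $u$ by $1-k$. Since $1+k^2\le1/(1-k)$,

$$\frac1{1-\sin\alpha_e}=\frac{1+k^2}{(1-k)^2}\le\frac1{(1-k)^3}.$$

So there are at most $3\Lambda_e+1$ steps •

**Proof of Theorem 2.** An edge that is not narrow contributes at most $36$ points. A narrow edge contributes at most $36+\min\{I_e,54\Lambda_e\}$. There are fewer than $2n$ edges, which gives the bound on $|S(P)|$.

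By the *squares of $P$* we mean all squares used to build $S(P)$, including the diamonds. Together with the cells of the axial edges, they cover $P$. Each vertex of $P$ lies in one of these squares. Being an extreme point of $P$, it is a vertex of that square, and hence a sentinel.

We need two observations.

**(a)** *For each point $c$ of an axial edge $e$, some sentinel on $e$ is at distance less than $r(c)$ from $c$.*

Otherwise a segment of length $2r(c)$ centered at $c$ lies between two consecutive sentinels on $e$. Since $1/r$ is convex on $e$, the integral of $1/(2r)$ over this segment is at least $1$. This contradicts the construction.

**(b)** *Let $H$ be a half-cell of $P$ and let $Q$ be a convex polygon. If $Q^\circ$ meets $H^\circ$ but contains no point of $\partial H$ outside the base, then a vertex of $Q$ lies in $P^\circ$.*

Use the coordinates of Lemma 2. The connected set $Q^\circ\cap\{v>0\}$ meets $H^\circ$ and misses $\partial H$, so it lies in $H$. Thus a highest vertex of $Q$ lies in $H\cap\{v>0\}$, which is a subset of $P^\circ$.

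Now regard $P'$ and its sentinels as already displaced. Suppose that $X=P^\circ\cap P'^\circ$ is nonempty, and that no sentinel of either polygon is interior to the other. We derive a contradiction in two steps.

*Step 1: $X$ misses all squares of both polygons.*

By symmetry it suffices to exclude a square $Q$ of $P'$ with $Q^\circ\cap P^\circ\neq\emptyset$. By Lemma 1, $Q^\circ$ misses all squares of $P$. So it meets the interior of a half-cell of an axial edge $e$ of $P$, and it misses the end spokes of $e$. By (b), it must meet $e$.

Since $Q^\circ$ misses the endpoints of $e$, the set $Q^\circ\cap e$ is an open chord $p_1p_2$ of $Q$. Let $c$ be its midpoint. The open chord contains no sentinel of $P$, so (a) gives $\|p_1-p_2\|<2r(c)$.

If $p_1$ and $p_2$ lie on adjacent sides of $Q$, the common vertex of these sides is at distance $\|p_1-p_2\|/2$ from $c$.

If they lie on opposite sides, the side length of $Q$ is at most $\|p_1-p_2\|$. Moreover, $c$ lies on the midline between these sides, which carries three grid points. One of them is within $\|p_1-p_2\|/4$ of $c$.

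In both cases a grid point of $Q$ is at distance less than $r(c)$ from $c$. It lies in $P^\circ$, a contradiction.

*Step 2: two axial edges cross.*

By Step 1, $X$ meets the cell $A$ of an axial edge $e$ of $P$. The boundary of $A$ consists of two bases, which lie on $\partial P$, and four end spokes, which lie in diamonds. The convex set $X$ misses all of these, so $X\subset A$. Likewise $X\subset A'$, where $A'$ is the cell of an axial edge $e'$ of $P'$.

By (b), applied with $Q=P'$, the set $X$ meets $e$. It misses the endpoints of $e$, so $X\cap e$ is an open segment $p_1p_2$. Since $e\subset P^\circ$, both $p_1$ and $p_2$ lie on $\partial P'$. They also lie in $A'$, and hence on its bases. They lie on different bases, because the open segment is inside $P'^\circ$. Therefore the segment crosses $e'$ at some point $c$.

Let $r'(c)$ be the distance from $c$ to $\partial P'$. Since $c\in e\cap e'$, we may assume by symmetry that $r(c)\le r'(c)$. By (a), a sentinel of $P$ is at distance less than $r'(c)$ from $c$. It lies in $P'^\circ$, a contradiction •

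**Proof of Corollary 1.** Theorem 1 gives $n\le\sigma(P)$ and $\Lambda\le2\sigma(P)$. Lemma 2 gives $\mu(P)\le8n+6\Lambda$, and Theorem 2 gives $|S(P)|\le72n+54\Lambda$. Together with (2), these imply all the assertions except (3).

For $\alpha_e>0$, the slope of $r$ along $e$ is $\sin(\alpha_e/2)$. Hence

$$I_e=\frac{\log(r_e^+/r_e^-)}{2\sin(\alpha_e/2)}.$$

For $0<\theta<\pi/2$ we have

$$\sin\theta\le2\sin(\theta/2)\le\theta\le-\log(1-\sin\theta)\le\frac{\sin\theta}{1-\sin\theta}.$$

The third inequality holds because $-\log(1-\sin\theta)$ has derivative $(1+\sin\theta)/\cos\theta\ge1$. Therefore

$$(1-\sin\alpha_e)I_e\le\Lambda_e\le I_e,$$

and this is also true for $\alpha_e=0$. Now (3) follows from Theorems 1 and 2 •

**Proof of Corollary 2.** By Theorem 2 it suffices to bound $I$. For $0<t<\rho$, the polygon $P_t=\{c\in P:r(c)\ge t\}$ contains the image of $P$ under the homothety of ratio $1-t/\rho$ about an incenter. So its perimeter is at least $(1-t/\rho)L$.

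Project each side of $P_t$ onto the corresponding side of $P$. At each point of the image, a disc of radius $t$ contained in $P$ is tangent to $\partial P$. Such a point is not a foot of a medial point with $r<t$. Hence those feet have total length at most $tL/\rho$. This bound is trivial for $t\ge\rho$.

A piece of length $\ell$ of a narrow edge has feet of total length $2\ell\cos(\alpha_e/2)\ge\ell$, and distinct medial points have distinct feet. So the parts of narrow edges with $t/2\le r<t$ contribute at most $L/\rho$ to $I$.

The two sides belonging to a narrow edge are not consecutive, so $\delta/2\le r\le\rho$ on it. Summing over $t=\delta,2\delta,4\delta,\dots$ gives $I\le(L/\rho)\log_2(1+4\rho/\delta)$ •

**Proof of Lemma 3.** We first show that, if $z\in gP_0$ and $P_0^\circ\cap gP_0^\circ=\emptyset$, then $g=g_0$. Under these conditions $gP_0$ misses $P_0^\circ$. Within distance $3$ of $z$, the complement of $P_0^\circ$ coincides with the half-strip $\{x\le10,\ 0\le y\le1\}$.

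The body is a union of $2\times2$ squares. Such a square has diameter less than $3$ and does not fit in the half-strip. So $z$ belongs to the displaced beam, and hence to a $2\times1$ subrectangle of it. This rectangle lies in the half-strip.

If $\varphi$ is the rotation angle of $g$, we get $2|\sin\varphi|+|\cos\varphi|\le1$, and so $\sin\varphi=0$. Thus the displaced beam is horizontal and fills the height of the slot. It contains $z$ and cannot extend beyond $x=10$, so it equals $[0,10]\times[0,1]$. If $\varphi=\pi$, the two bodies overlap to the right of $z$. Therefore $g=g_0$.

For $\eta\ge0$, consider the compact set

$$G_\eta=\{g\notin U:\operatorname{dist}(z,gP_0)\le2\eta\}.$$

We have shown that every $g\in G_0$ produces an overlap. So $G_0$ is covered by the open sets

$$\{g:\operatorname{dist}(s,\mathbb R^2\setminus gP_0)>t\},\qquad s\in P_0^\circ,\ t>0.$$

Choose a finite subcover, and let $F$ consist of its points $s$. The sets $G_\eta$ decrease to $G_0$ as $\eta\to0$, so the subcover also covers $G_\eta$ for small $\eta$. Take such a rational $\eta>0$ that is smaller than $1/10$, than all the chosen values of $t$, and than $\operatorname{dist}(F,\partial P_0)$ •

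**Proof of Theorem 3.** Write $P=P_{\mathcal E}$.

*Lower bound.* Under $g_j$ the body moves into $\{x<0\}$, the beam misses $P^\circ$, and the tooth fills $N_j$. Hence $P^\circ\cap g_jP^\circ$ is nonempty, and its closure is the union of the pins $g_jC_i$ with $i\in E_j$. By (1), every sentinel set $S$ meets $C_i\cup g_jC_i$ for some $i\in E_j$.

The $q$ sets $C_i\cup g_1C_i\cup\dots\cup g_mC_i$ are pairwise disjoint. So $S$ meets at most $|S|$ of them, and the corresponding indices meet every $E_j$. Thus $\tau(\mathcal E)\le|S|$.

*Upper bound.* The polygon $P_1=P_0\cup T$ contains $P$. It is the union of $T$ and $330$ unit lattice squares. Let $S_1$ be the union of their grids. By Lemma 1, $S_1$ is a sentinel set of $P_1$. The notches contain none of its points, so $S_1\subset P$.

The polygons $P$ and $P_0$ differ only within distance $\eta$ of the points $z,z'\in\partial P_0$. Consequently,

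$$p\in P_0\ \text{ and }\ \operatorname{dist}(p,\partial P_0)>\eta\quad\Longrightarrow\quad p\in P^\circ. \tag{6}$$

In particular $F\subset P$. Let $Y$ be a smallest set meeting every $E_j$. Let $S$ consist of $S_1$, $F$ and the centers of the rectangles $C_i$ with $i\in Y$. Then $|S|\le\tau(\mathcal E)+C$, where $C=9\cdot331+|F|$ does not depend on $\mathcal E$. We show that $S$ is a sentinel set of $P$.

Suppose that $P^\circ\cap gP^\circ\ne\emptyset$ but (1) fails. Both statements remain true when $g$ is replaced by $g^{-1}$. Since $S_1$ is a sentinel set of $P_1$, we may therefore assume that $gs\in P_1^\circ$ for some $s\in S_1$.

As $gs\notin P^\circ$, the point $gs$ lies in a notch, within $\eta$ of $z$. Also, $s$ is within $\eta$ of $P_0$. Hence $\operatorname{dist}(z,gP_0)\le2\eta$. If $g\notin U$, then Lemma 3 and (6) give $F\cap gP^\circ\ne\emptyset$, contrary to our assumption. So $g\in U$.

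The points $(32,0)$, $(32,1)$, $(38,0)$, $(38,1)$ belong to $S_1$. Their images are within $1/10$ of $(2,0)$, $(2,1)$, $(8,0)$, $(8,1)$. These images avoid $P^\circ$, so they lie in the strip $0\le y\le1$. The rotation angle of $g$ therefore satisfies

$$6|\sin\varphi|+|\cos\varphi|\le1.$$

So $\sin\varphi=0$, and $g\in U$ excludes $\varphi=\pi$. The four points fill the height of the strip, so $g$ is a horizontal translation.

The two upper vertices of $T$ also belong to $S_1$. Their images have height $1+\varepsilon$ and abscissae in $(9,11)$. They avoid $P^\circ$, so both lie in notches. They are $\varepsilon$ apart, while the notches have width $\varepsilon$ and are at least $2\varepsilon$ apart. Hence they are the upper vertices of a single notch $N_j$, and $g=g_j$.

Finally, choose $i\in Y\cap E_j$. Then $g$ takes the center of $C_i$ into the interior of the pin $g_jC_i$, and so into $P^\circ$. This contradiction completes the proof •

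**Proof of Corollary 3.** For some $c_0>0$, it is NP-hard to approximate the optimum of a set cover instance of size $N$ within a factor $c_0\log N$ [7]; see [3] for the optimal constant. Exchanging the roles of sets and elements gives the same statement for $\tau$.

The polygon $P_{\mathcal E}$ is built in polynomial time. Since $\tau(\mathcal E)\ge1$, Theorem 3 gives

$$\tau(\mathcal E)\le\sigma(P_{\mathcal E})\le(1+C)\,\tau(\mathcal E).$$

This proves the first assertion for a sufficiently small $c$.

For the second, let $\mathcal E$ consist of the single set $\{1,\dots,q\}$. Then $\sigma(P_{\mathcal E})\le C+1$. Each of the $2q$ lower corners of the pins is a vertex of $P_{\mathcal E}$, and it must be a vertex of some square in any cover. So $n\ge2q$ and $\mu(P_{\mathcal E})\ge q/2$ •
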